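# NON-PARAMETRIC ESTIMATION WHEN COVARIATES AND ERRORS ARE BOTH STRONGLY DEPENDENT

Claude

*Autonomous unpublished manuscript*

Zhao, Zhang and Li (2014) showed that, with i.i.d. covariates and long-memory errors, a regression function can be estimated up to a constant at the rate for independent data. We obtain this rate when the covariates have long memory too. The errors may be any process that is independent of the covariates and has weakly stationary increments. The covariates need conditional densities bounded above and below at a positive fraction of times, and their range must not grow too fast. If the function is Hölder of order $s>(1+\sqrt5)/4\approx0.81$ on the line, a linear estimator that uses neither law has conditional mean squared error $O_p(n^{-2s/(2s+1)})$. Suitably tuned, it is minimax within a factor $10/3$ at every fixed design. If the covariates are also strictly stationary, a variant keeps the rate of convergence under any independent noise sequence whose squared increments are bounded on average.

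**Keywords:** Dependent covariates; differencing; long-range dependence; minimax risk; non-parametric regression.
**JEL.** C14; C22.

## 1. INTRODUCTION

Long-range dependence (LRD) in the errors usually slows the estimation of a regression function (Hall and Hart, 1990; Mielniczuk and Wu, 2004). With i.i.d. covariates the loss is confined to the level of the function, and its shape can be estimated as fast as under independence (Efromovich, 1999; Yang, 2001; Kulik and Lorek, 2011). Zhao et al. (2014) proved this in the presence of a time trend by smoothing the differenced responses. In a time series, however, the covariate may be as persistent as the error.

Less is known in that case. Kulik and Lorek (2011) found that their shape estimator acquires a slow term under LRD covariates. For arbitrary designs and Gaussian errors with covariances $O(k^{-\alpha})$, $0<\alpha<1$, Caron Parte et al. (2026) obtained the squared error rate $n^{-2\alpha s/(2s+\alpha)}$ for an $s$-smooth function, level included. Their sharper variance bound requires the product of the error covariances and the design dependence coefficients to be summable. Linton and Mammen (2008) treated weakly dependent covariates and errors that can be filtered to white noise, including unit roots. In linear regression, Robinson and Hidalgo (1997) recovered the parametric rate by downweighting the singularity of the error spectrum, and Schur and Peters (2024) handled disturbances that are sparse in frequency.

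We consider the model of Zhao et al. (2014),

$$Y_j=\mu(X_j)+g(j/n)+\varepsilon_j,\qquad j=0,\dots,n, \tag{1}$$

without assuming that the $X_j$ are independent. Since $\mu$ is determined only up to a constant, the target is

$$\theta(\mu)=\mu(x)-\mu(x_0),\qquad x,x_0\in[0,1].$$

Our estimator is a weighted sum of differenced responses, with weights whose Fourier transform has no peaks. Theorem 1 shows that it is nearly minimax at every design. Theorem 2, the main result, shows that it has the usual orders of bias and variance for a class of covariates that allows arbitrarily slow decay of correlations. No condition is placed on the shape of the error spectrum, and no logarithmic factor is lost. Theorem 3 replaces stationarity of the error increments by stationarity of the covariates.

In exchange, we assume that $\mu$ is smooth on the whole line, restrict the bandwidth from below, and require the covariates to be non-degenerate in the sense of condition A3 in the Appendix. We determine the order of the risk, whereas Zhao et al. (2014) give an exact variance constant in the i.i.d. case.

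We use the following notation. Write $X=(X_0,\dots,X_n)$, $h(X)=(h(X_j))_{j=0}^n$ and $R_n=\max(1,|X_0|,\dots,|X_n|)$. For $z\in\mathbb R^{n+1}$, let $Dz=(z_j-z_{j-1})_{j=1}^n$. Put $\eta=D\varepsilon$ and $\sigma_\eta^2=E\eta_1^2$, and let $Dg$ be the vector of trend increments. For $s>0$ and $p=\lceil s\rceil-1$, let

$$[h]_s=\sup_{u\ne u'}\frac{|h^{(p)}(u)-h^{(p)}(u')|}{|u-u'|^{s-p}},\qquad \mathcal H=\{h:\mathbb R\to\mathbb R:\ [h]_s\le1\}.$$

Positive constants $c,C,c_1,C_0,\dots$ depend only on $s$ and on the design constants $\kappa,\rho$ introduced below. Unnumbered constants may change from line to line.

## 2. KERNEL SMOOTHING WITH DEPENDENT COVARIATES

Let $K$ be a bounded, symmetric, compactly supported kernel with integral one, and put $K_j=K\{(x-X_j)/b\}$. Zhao et al. (2014) study

$$\tilde\mu(x)=\sum_j(Y_j-Y_{j-1})K_j\Big/\sum_jK_j.$$

They assume i.i.d. covariates with density $f_X$, a Lipschitz trend, and stationary errors whose autocovariances satisfy $\sum_k|\gamma_k-\gamma_{k+1}|<\infty$. Under standard regularity conditions, their Theorem 2 gives the asymptotic variance

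$$\frac{2(\gamma_0-\gamma_1)+E\mu^2(X_0)}{nbf_X(x)}\int K^2. \tag{2}$$

Independence of the covariates is what makes this work. It implies that all terms on the right of

$$\sum_{j=1}^n\eta_jK_j=\sum_{j=1}^n\eta_j(K_j-EK_1)+(\varepsilon_n-\varepsilon_0)EK_1$$

are uncorrelated, whatever the dependence of the errors.

With stationary dependent covariates, two problems arise. First, $\tilde\mu$ smooths the function $\mu(x)-E\{\mu(X_0)\mid X_1=x\}$, which need not equal $\mu$ up to a constant. For standard Gaussian covariates with lag-one correlation $r_1$ and $\mu(x)=x$, it is $(1-r_1)x$. Second, the covariates and the errors can be persistent at the same frequency.

**Example 1** (A common spectral pole). Let $a_k=(1+|k|)^{-\alpha}$ with $0<\alpha<1/2$. Let $\{X_j\}$ and $\{\varepsilon_j\}$ be independent centred Gaussian processes, each with autocovariance $\gamma_k=(-1)^ka_k$. Since $a_k$ is strictly convex for $k\ge0$ and decreases to zero, the spectral density is a positive combination of Fejér kernels shifted by $\pi$. The combination includes the constant kernel, so the density is bounded away from zero.

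With $f_X$ known, the kernel weight for $\theta(\mu)$ is

$$\psi(u)=\frac{K\{(u-x)/b\}-K\{(u-x_0)/b\}}{bf_X(u)}.$$

Its orthonormal Hermite coefficients satisfy $\psi_0=0$ and $\psi_1=x-x_0$. For $e=\varepsilon$ and for $e=\eta$,

$$\operatorname{var}\Big\{\frac1n\sum_{j=1}^n\psi(X_j)e_j\Big\}
=\frac1{n^2}\sum_{l\ge1}\psi_l^2\sum_{j,k}\gamma_{j-k}^{\,l}\operatorname{cov}(e_j,e_k)\ \ge\ (x-x_0)^2n^{-2\alpha}. \tag{3}$$

Indeed, each inner sum is the inner product of two positive semidefinite matrices, and for $l=1$ each summand is at least $a_{j-k}^2\ge n^{-2\alpha}$. Thus the noise term can decay at an arbitrarily slow polynomial rate, for every bandwidth, with or without differencing.

## 3. NON-PARAMETRIC ESTIMATION VIA SPECTRALLY FLAT WEIGHTS

For $v,a\in\mathbb R^n$, define

$$P_v(\lambda)=\sum_{j=1}^nv_je^{ij\lambda},\qquad \|v\|_{\mathbb T}=\max_\lambda|P_v(\lambda)|,\qquad \|a\|_*=\max_{\|v\|_{\mathbb T}\le1}\langle v,a\rangle.$$

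The last is the atomic norm of line spectral estimation (Bhaskar et al., 2013). Parseval's identity gives $\|v\|_2\le\|v\|_{\mathbb T}$, and hence $\|a\|_*\le\|a\|_2$.

Consider an estimator $\langle v,DY\rangle$, where $v$ depends only on $X$. Under condition A1, $E\eta_j\eta_k=\int e^{i(j-k)\lambda}\,dF(\lambda)$ for a measure $F$ of mass $\sigma_\eta^2$. Therefore

$$E\{\langle v,\eta\rangle^2\mid X\}=\int|P_v|^2\,dF\le\sigma_\eta^2\|v\|_{\mathbb T}^2. \tag{4}$$

Let $B(v)=\sup_{h\in\mathcal H}|\langle v,Dh(X)\rangle-\theta(h)|$. If $[\mu]_s\le L$, then

$$\big[E\{(\langle v,DY\rangle-\theta(\mu))^2\mid X\}\big]^{1/2}\le LB(v)+(\sigma_\eta+\|Dg\|_2)\|v\|_{\mathbb T}. \tag{5}$$

For a tuning parameter $t>0$, we therefore define

$$\hat\theta_t=\langle v^t,DY\rangle,\qquad v^t\in\arg\min_v\{B(v)+t\|v\|_{\mathbb T}\}. \tag{6}$$

This convex problem involves neither the law of the covariates nor that of the errors. We take the minimizer of least Euclidean norm, and $v^t=0$ if the objective is identically infinite. By Lemma 1 in the Appendix, the minimum equals

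$$\omega(t)=\sup\{\theta(h):h\in\mathcal H,\ \|Dh(X)\|_*\le t\}. \tag{7}$$

Balancing worst-case bias against variance through such a modulus follows Donoho (1994), who used the Euclidean norm for white noise.

For a fixed design, let $\mathcal P(L,\sigma)$ be the set of models (1) that satisfy A1, $[\mu]_s\le L$ and $\sigma_\eta+\|Dg\|_2\le\sigma$. Let $\mathcal R_n$ be the minimax mean squared error for $\theta(\mu)$ over this set, among all estimators.

**Theorem 1.** For every fixed design, all $s,L,\sigma>0$, and $t=\sigma/L$,

$$0.3\,L^2\omega(t)^2\ \le\ \mathcal R_n\ \le\ \sup_{\mathcal P(L,\sigma)}E\{\hat\theta_t-\theta(\mu)\}^2\ \le\ L^2\omega(t)^2 .$$

It remains to bound $\omega(t)$ for dependent covariates. Condition A3 allows us to condition on side information that reveals every covariate outside a set of times $S$. It asks that the covariates in $S$ then have successive conditional densities between $1/\kappa$ and $\kappa$ on $[0,1]$. It does not ask that correlations decay.

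**Theorem 2.** Assume A3, and let $s>0$ and $\rho\in(0,1]$. There are constants $c,C,C_0$ with the following property. For $n\ge2$ and $b\in(0,1]$, put $t=\sqrt n\,b^{s+1/2}$ and

$$\mathcal E_n=\{|S|\ge\rho n,\ \ nb^{2+1/(2s)}\ge C_0R_n\log n\}.$$

There is an event $\Omega_n$, determined by $X$, such that $P(\Omega_n^c)\le P(\mathcal E_n^c)+Ce^{-cnb}$ and, on $\Omega_n$, for all $x,x_0\in[0,1]$,

$$B(v^t)\le Cb^s,\qquad \|v^t\|_{\mathbb T}^2\le \frac{C}{nb}. \tag{8}$$

If A1 and A2 also hold, then on $\Omega_n$

$$\operatorname{var}(\hat\theta_t\mid X)\le\frac{C\sigma_\eta^2}{nb},\qquad
E[\{\hat\theta_t-\theta(\mu)\}^2\mid X]\le C\Big\{L^2b^{2s}+\frac{\sigma_\eta^2+\|Dg\|_2^2}{nb}\Big\}. \tag{9}$$

For stationary errors $\sigma_\eta^2=2(\gamma_0-\gamma_1)$. The variance bound thus has the order of (2), without the term $E\mu^2(X_0)$. The same event serves for all error spectra, including those with atoms or with poles at unknown frequencies, and unit-root errors are covered. The quantity $\|Dg\|_2$ is bounded if $g$ has bounded variation or is Hölder of order $1/2$.

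The choice $b=n^{-1/(2s+1)}$ gives $t=1$ and $nb^{2+1/(2s)}=n^\beta$, where

$$\beta=\frac{4s^2-2s-1}{2s(2s+1)}. \tag{10}$$

Condition A4 requires that $|S|\ge\rho n$ with probability tending to one and that $R_n\log n=o_p(n^\beta)$. The latter holds if $\sup_jE|X_j|^\nu<\infty$ for some $\nu>0$ with $\nu\beta>1$. For $s=2$ we have $\beta=11/20$, so second moments suffice.

**Corollary 1.** Let $s>(1+\sqrt5)/4$, fix $L,\sigma>0$, and assume A3 and A4.

(i) With probability tending to one, for all $x,x_0\in[0,1]$,

$$\sup_{\mathcal P(L,\sigma)}E[\{\hat\theta_1-\theta(\mu)\}^2\mid X]\le C(L^2+\sigma^2)\,n^{-2s/(2s+1)}.$$

(ii) If $x\ne x_0$ and the $X_j$ have uniformly bounded densities near $x$, then $1/\mathcal R_n=O_p(n^{2s/(2s+1)})$. Hence no estimator improves the order in (i).

This is also the optimal rate for independent data (Stone, 1980). The following examples satisfy A3 with $P(|S|\ge\rho n)\to1$ for some $\rho>0$.

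**Example 2** (Latent process plus noise). Let $X_j=H_j+\xi_j$, where $\{H_j\}$ is any stationary ergodic process. Let the $\xi_j$ be i.i.d., independent of $\{H_j\}$, with a positive continuous density $q$. Fix $a$ with $P(|H_0|\le a)>0$, and let $S=\{j:|H_j|\le a,\ X_j\in[0,1]\}$. Condition on $\{H_j\}$, on $S$ and on the covariates outside $S$. The remaining $X_j$ are independent, with densities proportional to $q(\cdot-H_j)$ on $[0,1]$, so A3 holds. By the ergodic theorem, $|S|/n$ has a positive limit.

Every stationary Gaussian process whose spectral density is bounded away from zero has this form in law. This includes causal invertible Gaussian FARIMA processes with $0\le d<1/2$, and the covariates of Example 1. In that example, with $s=2$, our conditional mean squared error is $O_p(n^{-4/5})$ for every $\alpha$, in contrast to (3).

**Example 3** (Non-Gaussian linear processes). Let $X_j=\sum_{k\ge1}\phi_kX_{j-k}+\xi_j$ be stationary, ergodic and integrable, with $\sum_k|\phi_k|<\infty$. Suppose that $\xi_j$ is independent of the past and has a positive density whose logarithm is Lipschitz with constant $\Lambda$. Let $S=\{j:X_j\in[0,1]\}$, and condition on $(X_j)_{j<0}$, on $S$ and on the covariates outside $S$.

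Changing one remaining coordinate changes the joint density by a factor of at most $\kappa=\exp\{\Lambda(1+\sum_k|\phi_k|)\}$. Integrating out later coordinates preserves this property, which gives A3. Again $|S|/n$ has a positive limit. This covers causal invertible FARIMA processes with $0\le d<1/2$ and Laplace, logistic or finite-variance Student innovations.

**Example 4** (Bounded densities). Any process on $[0,1]$ whose conditional densities given the past lie between $1/\kappa$ and $\kappa$ satisfies A3 with $S=\{0,\dots,n\}$. It need not be stationary. For i.i.d. covariates whose density is bounded away from zero and infinity on $[0,1]$, take $S=\{j:X_j\in[0,1]\}$.

**Remark 1.** The maximum of a random trigonometric polynomial typically exceeds its $L^2$ norm by a factor of order $\sqrt{\log n}$ (Salem and Zygmund, 1954). The proof of (8) avoids this loss by clipping the peaks, a device used in harmonic analysis by de Leeuw et al. (1977). Clipping spreads small weights over the whole sample. This is why we use smoothness of $\mu$ away from $x$ and $x_0$. We do not claim that the threshold $(1+\sqrt5)/4$ is sharp.

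## 4. NON-STATIONARY NOISE

In linear regression, centred random inputs allow estimation under arbitrary, even deterministic, noise (Goldenshluger and Polyak, 1993). We prove a non-parametric counterpart for stationary covariates of unknown law. Write $Z_j=g(j/n)+\varepsilon_j$ and $V_n=n^{-1}\|DZ\|_2^2$.

Let $n\ge4$ and $\ell=\lfloor n/2\rfloor$. For $k=0,\dots,n-\ell$, compute (6) from observations $k,\dots,k+\ell$, with $t=\sqrt\ell\,b^{s+1/2}$. Let $\check\theta$ be the median of these estimates. Combining estimates over shifts is in the spirit of Coifman and Donoho (1995).

**Theorem 3.** Assume A2. Let $\{X_j\}$ be strictly stationary, with $(X_0,\dots,X_\ell)$ satisfying A3. Let $Z$ be any random vector independent of $X$. For $b\in(0,1]$ and $u>0$,

$$P\Big[|\check\theta-\theta(\mu)|>C\Big\{Lb^s+u\sqrt{V_n/(nb)}\Big\}\ \Big|\ Z\Big]\le u^{-2}+2P(\Omega_\ell^c).$$

In particular, if $s>(1+\sqrt5)/4$, A4 holds and $V_n=O_p(1)$, then $b=\ell^{-1/(2s+1)}$ gives $\check\theta-\theta(\mu)=O_p(n^{-s/(2s+1)})$.

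The trend may now be any bounded function. The next result shows that neither non-degeneracy of the covariates nor stationarity can simply be dropped.

**Proposition 1.** (i) Let $X_j$ be the fractional part of $U+j\alpha$, with $U$ uniform on $[0,1]$ and $\alpha$ irrational. This process is stationary and ergodic with uniform marginals. For $x=0$, $x_0=1/2$ and fixed $s,L,\sigma>0$, the risk $\mathcal R_n$ is bounded away from zero.

(ii) Consider the models in which $\mu$ is linear, $g=0$, the $X_j$ are independent with densities between $1/e$ and $e$ on $[0,1]$, and the errors are independent of the covariates with $\sup_nV_n<\infty$ almost surely. No estimator of $\mu(1)-\mu(0)$ is consistent in all of them.

## REFERENCES

Bhaskar, BN, Tang, G and Recht, B. (2013) Atomic norm denoising with applications to line spectral estimation. *IEEE Transactions on Signal Processing* **61**: 5987–5999.

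Boucheron, S, Lugosi, G and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Caron Parte, E, Dedecker, J and Michel, B. (2026) Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Coifman, RR, Donoho, DL. (1995) Translation-invariant de-noising. In *Wavelets and Statistics*. New York: Springer, pp. 125–150.

de Leeuw, K, Kahane, J-P and Katznelson, Y. (1977) Sur les coefficients de Fourier des fonctions continues. *Comptes Rendus de l'Académie des Sciences de Paris, Série A* **285**: 1001–1003.

Donoho, DL. (1994) Statistical estimation and optimal recovery. *Annals of Statistics* **22**: 238–270.

Efromovich, S. (1999) How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* **45**: 1735–1741.

Freedman, DA. (1975) On tail probabilities for martingales. *Annals of Probability* **3**: 100–118.

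Goldenshluger, A, Polyak, BT. (1993) Estimation of regression parameters with arbitrary noise. *Mathematical Methods of Statistics* **2**: 18–29.

Hall, P, Hart, JD. (1990) Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications* **36**: 339–351.

Kulik, R, Lorek, P. (2011) Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

Linton, OB, Mammen, E. (2008) Nonparametric transformation to white noise. *Journal of Econometrics* **142**: 241–264.

Mielniczuk, J, Wu, WB. (2004) On random-design model with dependent errors. *Statistica Sinica* **14**: 1105–1126.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43**: 309–318.

Robinson, PM, Hidalgo, FJ. (1997) Time series regression with long-range dependence. *Annals of Statistics* **25**: 77–104.

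Salem, R, Zygmund, A. (1954) Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* **91**: 245–301.

Schur, F, Peters, J. (2024) DecoR: deconfounding time series with robust regression. arXiv:2406.07005.

Stone, CJ. (1980) Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* **8**: 1348–1360.

Yang, Y. (2001) Nonparametric regression with dependent errors. *Bernoulli* **7**: 633–655.

Zhao, Z, Zhang, Y and Li, R. (2014) Non-parametric estimation under strong dependence. *Journal of Time Series Analysis* **35**: 4–15.

## APPENDIX: ASSUMPTIONS AND PROOFS

**A1** The errors are independent of the covariates, and their increments $\eta_j$ are weakly stationary with finite second moment.

**A2** $[\mu]_s\le L$.

**A3** Possibly after enlarging the probability space, there are a random element $W$ of a Polish space, a set $S\subset\{0,\dots,n\}$ and a constant $\kappa\ge1$ such that:

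- (a) $S$ and $(X_j)_{j\notin S}$ are functions of $W$;
- (b) for $j\in S$, given $W$ and $X_0,\dots,X_{j-1}$, the variable $X_j$ lies in $[0,1]$ and has a density there between $1/\kappa$ and $\kappa$.

**A4** Condition A3 holds for every $n$ with the same $\kappa$, and $P(|S|\ge\rho n)\to1$ for some $\rho\in(0,1]$. Also $R_n\log n=o_p(n^\beta)$, with $\beta$ as in (10).

We use two concentration inequalities.

**(F)** If martingale differences $d_j$ satisfy $|d_j|\le a$ and their conditional variances sum to at most $V$, then $P(\sum_jd_j\ge y)\le\exp[-y^2/\{2(V+ay)\}]$ for $y>0$ (Freedman, 1975).

**(T)** A convex 1-Lipschitz function of independent variables, each confined to an interval of length $a$, exceeds its mean by more than $y>0$ with probability at most $\exp\{-y^2/(2a^2)\}$ (Boucheron et al., 2013, Theorem 6.10).

**Lemma 1.** For every design and $t>0$, $\min_v\{B(v)+t\|v\|_{\mathbb T}\}=\omega(t)$.

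*Proof.* For every $v$ and every $h$ admissible in (7),

$$\theta(h)\le B(v)+\langle v,Dh(X)\rangle\le B(v)+t\|v\|_{\mathbb T}.$$

For the reverse inequality, assume $\omega(t)<\infty$ and consider the convex set

$$\mathcal C=\{(Dh(X)-a,\ y):h\in\mathcal H,\ \|a\|_*\le t,\ y\le\theta(h)\}\subset\mathbb R^n\times\mathbb R.$$

The point $(0,\omega(t))$ is not interior to $\mathcal C$. Hence some $(v,v_0)\neq0$ satisfies $v_0y-\langle v,z\rangle\le v_0\omega(t)$ for all $(z,y)\in\mathcal C$. Letting $y\to-\infty$ gives $v_0\ge0$. The values of $z$ cover a neighbourhood of zero, so $v_0=0$ would force $v=0$. We may thus take $v_0=1$, and then

$$\theta(h)-\langle v,Dh(X)\rangle+\langle v,a\rangle\le\omega(t).$$

Take suprema over $a$ and over the symmetric class $\mathcal H$. □

### Proof of Theorem 1

The upper bound follows from (5) and Lemma 1.

For the lower bound, note that $\|v\|_{\mathbb T}=\max_{\lambda,\chi}\sum_jv_j\cos(j\lambda+\chi)$. The unit ball of $\|\cdot\|_*$ is therefore the convex hull of the compact symmetric set of vectors $(\cos(j\lambda+\chi))_{j=1}^n$. If $h$ is admissible in (7), there are finitely many $\pi_k\ge0$, with sum one, such that

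$$L\{h(X_j)-h(X_{j-1})\}=\sigma\sum_k\pi_k\cos(j\lambda_k+\chi_k),\qquad j=1,\dots,n.$$

With independent standard normal $\xi_k,\xi_k'$, let $\varepsilon_0=0$ and

$$\eta_j=\sigma\sum_k\sqrt{\pi_k}\{\xi_k\cos(j\lambda_k+\chi_k)+\xi_k'\sin(j\lambda_k+\chi_k)\}.$$

These increments are stationary with variance $\sigma^2$. The two models $\mu=\pm Lh$, $g\equiv\mp Lh(X_0)$ thus belong to $\mathcal P(L,\sigma)$.

In both models $Y_0=0$, and the data are the same function of the Gaussian vector $(\xi_k\pm\sqrt{\pi_k},\xi_k')_k$. This vector has identity covariance, and its two possible means are at distance 2. Its densities therefore satisfy $\int\min(q_+,q_-)=2\Phi(-1)>0.3$, where $\Phi$ is the standard normal distribution function. For any estimator $T$,

$$\{T-L\theta(h)\}^2+\{T+L\theta(h)\}^2\ge2L^2\theta(h)^2.$$

The average of the two risks is consequently at least $0.3L^2\theta(h)^2$. Take the supremum over $h$. □

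### Proof of Theorem 2

The main step is a small-ball bound for a single function. No bound on the function outside $[0,1]$ is needed.

**Lemma 2.** Assume A3, and condition on a value of $W$ for which $|S|\ge\rho n\ge9$. Let $1/n\le b\le1$, and let $f:\mathbb R\to\mathbb R$ be measurable with

$$\int_0^1f=0,\qquad\int_0^1f^2=1,\qquad\sup_{[0,1]}|f|\le C_1b^{-1/2}.$$

There are $c_1\in(0,1]$ and $c>0$, depending only on $C_1,\kappa,\rho$, such that

$$P\{\|Df(X)\|_*\le c_1\sqrt n\mid W\}\le2e^{-cnb}.$$

*Proof.* All probabilities are conditional on $W$.

*Step 1: symmetrization.* Let $X'$ be an independent copy of $X$, and put $\zeta=f(X)-f(X')$. By A3(a), $\zeta$ vanishes outside $S$. By the triangle inequality,

$$P\{\|Df(X)\|_*\le c_1\sqrt n\}^2\le P\{\|D\zeta\|_*\le2c_1\sqrt n\}. \tag{A.1}$$

*Step 2: an independent component.* We use the splitting construction of Nummelin (1978). For $j\in S$, given the earlier pairs, $(X_j,X_j')$ has a density $q_j$ on $[0,1]^2$ between $\kappa^{-2}$ and $\kappa^2$. Put $r=\kappa^{-2}/2$, and generate the pairs in order as follows.

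Draw a Bernoulli$(r)$ variable $\delta_j$ and uniform variables $U_j,U_j'$ on $[0,1]$, independently of each other and of the past. If $\delta_j=1$, set $(X_j,X_j')=(U_j,U_j')$. Otherwise draw the pair from the density $(q_j-r)/(1-r)$. Let $\mathcal F_j$ be generated by all draws up to time $j$.

For $1\le j\le n$, put $m_j=\delta_j\{f(U_j)-f(U_j')\}$ if $j\in S$, and $m_j=0$ otherwise. Each $m_j$ is centred and independent of $\mathcal F_{j-1}$. Moreover,

$$Em_j^2=2r1_{\{j\in S\}},\quad m_j\zeta_j=m_j^2,\quad |m_j|,|\zeta_j|\le2C_1b^{-1/2},\quad E(\zeta_j^2\mid\mathcal F_{j-1})\le2\kappa^2.$$

*Step 3: correlation with $D\zeta$.* Let $k=\lfloor(n+1)/2\rfloor$ and $w_j=(1-|j-k|/k)_+$. This taper is supported in $\{1,\dots,n\}$. At most $\rho k/2+2\le\rho n/2$ indices in $\{0,\dots,n\}$ have $w_j<\rho/4$. Hence $\sum_{j\in S}w_j\ge\rho^2n/8$.

The two sequences

$$\zeta_j^2-E(\zeta_j^2\mid\mathcal F_{j-1})\qquad\text{and}\qquad w_j\{2r1_{\{j\in S\}}-m_j(\zeta_j-\zeta_{j-1})\}$$

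are martingale differences. By Step 2, each term has absolute value and conditional variance at most $C/b$. Put $c_2=r\rho^2/8$ and $wm=(w_jm_j)_{j=1}^n$. By (F), with probability at least $1-2e^{-cnb}$,

$$\|\zeta\|_2^2\le5\kappa^2n,\qquad\langle wm,D\zeta\rangle\ge c_2n. \tag{A.2}$$

*Step 4: clipping.* Norms on the circle refer to normalized Lebesgue measure. For a constant $M$ to be chosen, let

$$\Psi(m)=\big\|(|P_m|-M\sqrt n)_+\big\|_{L^2}.$$

This is the $L^2$ distance from $P_m$ to the convex set of functions bounded by $M\sqrt n$. It is therefore convex and 1-Lipschitz in $m$. For every $\lambda$, independence and $nb\ge1$ give

$$E|P_m(\lambda)|^4\le\sum_jEm_j^4+3\Big(\sum_jEm_j^2\Big)^2\le4C_1^2n/b+3n^2\le Cn^2.$$

Since $(y-a)_+\le y^2/a$ for $y\ge0$ and $a>0$, it follows that $E\Psi(m)\le C\sqrt n/M$. By (T), with probability at least $1-\exp\{-nb/(32C_1^2M^2)\}$,

$$\Psi(m)\le C_2\sqrt n/M, \tag{A.3}$$

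where $C_2$ does not depend on $M$.

Let $G=P_m\min(1,M\sqrt n/|P_m|)$, with $G=0$ where $P_m=0$. Since $G(-\lambda)=\overline{G(\lambda)}$, its Fourier coefficients $y_j$ are real. Put $v_j=w_jy_j$. Then $P_v$ is the convolution of $G$ with $P_w$, and $P_w$ is a modulated Fejér kernel of $L^1$ norm one. This fact and Parseval's identity give

$$\|v\|_{\mathbb T}\le M\sqrt n,\qquad\|v-wm\|_2\le\|G-P_m\|_{L^2}=\Psi(m).$$

When (A.2) and (A.3) hold, we obtain

$$M\sqrt n\,\|D\zeta\|_*\ge\langle v,D\zeta\rangle\ge c_2n-2\Psi(m)\|\zeta\|_2\ge\big(c_2-2\sqrt5\,\kappa C_2/M\big)n.$$

Choose $M=4\sqrt5\,\kappa C_2/c_2$ and $c_1=\min\{1,c_2/(6M)\}$. Then $\|D\zeta\|_*\ge3c_1\sqrt n$ with probability at least $1-3e^{-cnb}$. The lemma follows from (A.1), after halving $c$. □

We now make the bound uniform over smooth functions. If $h\in\mathcal H$ and $Q$ is its Taylor polynomial of degree $p$ at $u$, then $|h(u')-Q(u')|\le|u'-u|^s$. For $u\in[0,1]$, choose an interval $J\subset[0,1]$ of length $b$ containing $u$. Equivalence of norms on polynomials gives $|Q(u)|\le Cb^{-1/2}\|Q\|_{L^2(J)}$. Consequently,

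$$\sup_{[0,1]}|h|\le C\big(b^{-1/2}\|h\|_{L^2[0,1]}+b^s\big). \tag{A.4}$$

Put $\tau=b^{s+1/2}$, so that $t=\sqrt n\,\tau$, and let

$$\mathcal H_0=\Big\{h\in\mathcal H:\int_0^1h=0,\ \|h\|_{L^2[0,1]}=\tau\Big\}.$$

By (A.4), $f=h/\tau$ satisfies the hypotheses on $f$ in Lemma 2 for every $h\in\mathcal H_0$, with $C_1$ depending only on $s$. Define

$$\Omega_n=\{\|Dh(X)\|_*\ge c_1t/2\ \text{ for all }h\in\mathcal H_0\}.$$

This is the event that $X$ lies in a fixed closed set.

By A3, both $R=R_n$ and $\mathcal E_n$ are determined by $W$. Condition on a value of $W$ in $\mathcal E_n$. If $C_0$ is large, then $\rho n\ge9$, $R\le n$ and $1/b\le n$.

For $h\in\mathcal H_0$, the Taylor polynomial at zero is bounded by $C_1+1$ on $[0,1]$. Hence $|h|\le CR^s$ on $[-R,R]$. Let $\epsilon=c_1\tau/6$, and divide $[-R,R]$ into at most $CR\epsilon^{-1/s}$ intervals of length at most $(\epsilon/4)^{1/s}$. On each interval, $h$ is within $\epsilon/4$ of a polynomial of degree at most $p$ that is bounded by $CR^s$. These polynomials have a uniform $\epsilon/4$-net of size at most $(CR^s/\epsilon)^{p+1}$. Thus $\mathcal H_0$ contains a uniform $\epsilon$-net $\mathcal N$ on $[-R,R]$ with

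$$\log|\mathcal N|\le CRb^{-1-1/(2s)}\log n\le(C/C_0)\,nb.$$

For $C_0$ large, Lemma 2 and a union bound show that $\|Dh'(X)\|_*>c_1t$ for all $h'\in\mathcal N$, with conditional probability at least $1-2e^{-cnb}$. If $|h-h'|\le\epsilon$ on $[-R,R]$, then

$$\|D(h-h')(X)\|_*\le2\sqrt{n+1}\,\epsilon\le c_1t/2.$$

This proves the bound on $P(\Omega_n^c)$.

Finally, suppose that $\Omega_n$ occurs, and let $h\in\mathcal H$ satisfy $\|Dh(X)\|_*\le t$. Subtracting a constant, we may assume $\int_0^1h=0$. Write $\tau_h=\|h\|_{L^2[0,1]}$. If $\tau_h>\tau$, then $(\tau/\tau_h)h\in\mathcal H_0$, so $c_1t/2\le(\tau/\tau_h)t$. In either case $\tau_h\le2\tau/c_1$.

By (A.4), $\sup_{[0,1]}|h|\le Cb^s$. Hence $\omega(t)\le Cb^s$ for all $x,x_0\in[0,1]$. Lemma 1 gives (8), and then (4) and (5) give (9). □

### Proof of Corollary 1

Take $b=n^{-1/(2s+1)}$. By A4, $P(\mathcal E_n)\to1$, so (i) follows from (9).

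For (ii), choose a smooth $\varphi$ supported in $[-1,1]$, with $0\le\varphi\le1$, $\varphi(0)>0$ and $[\varphi]_s\le1$. Then $h=b^s\varphi\{(\cdot-x)/b\}$ belongs to $\mathcal H$, and $\theta(h)=\varphi(0)b^s$ for large $n$. The number $N$ of covariates within $b$ of $x$ has mean $O(nb)$. Thus

$$\|Dh(X)\|_*\le2b^s\sqrt N=O_p(1).$$

Rescaling $h$ gives $\omega(\sigma/L)\ge\varphi(0)b^s\min\{1,\sigma/(2Lb^s\sqrt N)\}$. Apply Theorem 1. □

### Proof of Theorem 3

Condition on $Z$ and put $z=DZ$. Let $v^{(k)}\in\mathbb R^\ell$ be the weights for window $k$, and let $G_k$ be the event $\Omega_\ell$ for that window. On $G_k$, by (8), its estimate has error at most $CLb^s+|N_k|$, where $N_k=\sum_{j=1}^\ell v_j^{(k)}z_{k+j}$.

For every fixed $v\in\mathbb R^\ell$, Parseval's identity gives

$$\sum_{k=0}^{n-\ell}\Big(\sum_{j=1}^\ell v_jz_{k+j}\Big)^2\le\|v\|_{\mathbb T}^2\|z\|_2^2.$$

By stationarity and independence, the conditional law of $1_{G_k}v^{(k)}$ does not depend on $k$. Therefore

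$$\frac1{n-\ell+1}\sum_kE(1_{G_k}N_k^2\mid Z)\le\frac{nV_n}{n-\ell+1}E\big(1_{G_0}\|v^{(0)}\|_{\mathbb T}^2\big)\le\frac{CV_n}{nb}.$$

Enlarge $C$ and apply Markov's inequality. The expected fraction of windows whose error exceeds $C\{Lb^s+u\sqrt{V_n/(nb)}\}$ is then at most $1/(2u^2)+P(\Omega_\ell^c)$. If the error of the median exceeds this level, so do the errors of at least half the windows. A second application of Markov's inequality proves the bound. The last assertion follows because A4 and Theorem 2 give $P(\Omega_\ell^c)\to0$. □

### Proof of Proposition 1

(i) Let $h(u)=a\cos(2\pi u)$, with $a>0$ so small that $h\in\mathcal H$ and $2a\le\sigma/L$. The vector $Dh(X)$ is the difference of two vectors of the form $(a\cos(j\lambda+\chi))_j$, so $\|Dh(X)\|_*\le2a$. Hence $\omega(\sigma/L)\ge\theta(h)=2a$ for all $n$, and Theorem 1 applies.

(ii) Suppose that $T_n$ is consistent in all these models. Take $\mu(u)=u$, i.i.d. uniform covariates, and i.i.d. errors with density $e^{-|y|}/2$. Then $T_n\to1$ in probability.

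Given the whole response sequence $(y_j)$, the $X_j$ are independent with densities proportional to $e^{-|y_j-u|}$ on $[0,1]$. These densities lie between $1/e$ and $e$. For almost every $(y_j)$, the averages $n^{-1}\sum_{j=1}^n(y_j-y_{j-1})^2$ are bounded. The conditional law of the data is thus another model in the class, with $\mu=0$ and deterministic errors $\varepsilon_j=y_j$. Consistency in these models and dominated convergence give $T_n\to0$ in probability in the original model, a contradiction. □
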